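# Signature-Based ABox Abduction with Number Restrictions: The Cost of a Single Functional Role

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based ABox abduction asks for a hypothesis, over a given set of abducible names, that is consistent with a knowledge base and makes it entail an observation. With fresh individuals, the problem is known to be decidable for ALC, while its flat variant is undecidable if several functional roles are available. We investigate how much counting lies between these results.

For every finite set of number restrictions on role names, with atomic qualifiers, that is added to ALC or ALCI, flat abduction without the unique name assumption is coNExpTime-complete, 2ExpSpace-complete or undecidable. The middle case is that of a single restriction ≤1 r.⊤ on an abducible role. There, hypotheses may need triple exponentially many individuals, and this bound is tight. If hypotheses may use both fresh individuals and complex ALC concepts, one functional abducible role makes ALC abduction undecidable, although it remains decidable with either feature alone.

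## 1 Introduction

When a description logic (DL) knowledge base fails to entail an observed fact, *ABox abduction* looks for further assertions that would account for it. In the *signature-based* variant, these assertions, called the hypothesis, may only use designated *abducible* names. They may refer to *fresh individuals*, and they are either *flat* or allowed to contain *complex concepts*.

Number restrictions add considerably to what a hypothesis can explain. Suppose that every pipe drains into at most one pipe, and that a pipe floods if all its outlets are blocked:

⊤ ⊑ ≤1 drains.⊤,  ∀drains.Blocked ⊑ Flooded.

With abducibles drains and Blocked, the observation Flooded(p) is explained by {drains(p,x), Blocked(x)}. Without the first axiom there would be no flat hypothesis. Functionality lets the fresh individual x stand for *all* successors of p.

Koopmann [2021] showed that flat abduction is coNExpTime-complete for ALCI, with hypotheses of at most exponential size. For ALC with fresh individuals and complex concepts, he gave a tight triple exponential size bound and an N2ExpTime^NP procedure. He also observed that flat abduction is undecidable for ALCF, by a result on query emptiness due to Baader et al. [2016]. Their reduction, like related ones of Lutz and Wolter [2017], builds a grid from several functional roles. It does not apply to a single functional role, which only provides words. More recent work on ABox abduction concerns repair semantics in lightweight DLs [Haak et al., 2026]. To our knowledge, it has remained open how much counting the positive results can accommodate.

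We show that Koopmann's size bounds for ALC and ALCI fail as soon as one abducible role is functional. Our contributions are as follows.

1. We classify flat abduction for all finite sets of number restrictions on role names with atomic qualifiers. As in [Koopmann, 2021], we make no unique name assumption.
2. For a single restriction ≤1 r.⊤ on an abducible role, we prove that flat abduction is 2ExpSpace-complete, and that the worst-case size of hypotheses rises from single to triple exponential.
3. With fresh individuals and complex concepts, we prove undecidability as soon as any abducible role can be counted. The one axiom ⊤ ⊑ ≤1 r.⊤ suffices.
4. For ALC with this one axiom, we show that the existence of ALC hypotheses without fresh individuals is decidable. Undecidability thus comes from combining the two features.

Proofs that are only sketched in the main text are given in full in the appendix.

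## 2 Description Logics and ABox Abduction

We use the standard syntax and semantics of ALC, ALCI and ALCQI, with →, ↔ and ⊕ (exclusive or) as Boolean abbreviations. A *KB* is a finite set of concept inclusions (CIs) and assertions, and an *ABox* is a KB without CIs. An ABox is *flat* if all its concepts are concept names. Different individual names may denote the same element. Consistency of ALCQI KBs is in ExpTime [Tobies, 2001].

**Definition 1** [Koopmann, 2021]. An *L abduction problem* ⟨𝒦,Φ,Σ⟩ consists of an L KB 𝒦, an L ABox Φ, and a finite set Σ of concept and role names. A *hypothesis* is an L ABox ℋ that uses only concept and role names from Σ, such that 𝒦∪ℋ is consistent and entails Φ. The question is whether one exists. In *flat* abduction, ℋ has to be flat.

Names outside Σ are *hidden*. Individuals in 𝒦∪Φ are *named*, and all others are *fresh*. Fresh individuals are allowed unless we say otherwise. Since hypotheses can be verified, undecidability rules out any computable bound on their size.

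**Definition 2.** A *counting pattern* 𝒩 is a finite set of concepts ≤m r.C, where m ≥ 1, r is a role name, and C is ⊤ or a concept name. Each name in 𝒩 is declared abducible or hidden. ALC(𝒩) and ALCI(𝒩) extend ALC and ALCI by the concepts in 𝒩. In their abduction problems, Σ has to respect the declaration.

A *tiling system* has a finite set of tiles, horizontal and vertical matching relations Hor and Ver, and tiles θ₀ and θ_f. A *tiling* is a finite rectangle of matching tiles whose first row starts with θ₀ and whose last row ends with θ_f. The usual encodings of Turing machines and binary counters give the following facts (cf. [van Emde Boas, 1997]).

- **T1.** It is undecidable whether a system has a tiling with at least two rows.
- **T2.** Given a system and n ≥ 1 in unary, it is 2ExpSpace-hard to decide whether there is a tiling of width 2^(2^n).
- **T3.** Some fixed system has tilings of every width k ≥ 3, and each of them has at least 2^(k−2) rows.

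## 3 Flat ABox Abduction

**Theorem 1.** *Let 𝒩 be a counting pattern, and let L be ALC(𝒩) or ALCI(𝒩). Flat L abduction is*

1. *coNExpTime-complete if no role in 𝒩 is abducible,*
2. *2ExpSpace-complete if 𝒩 = {≤1 r.⊤} with r abducible, and*
3. *undecidable otherwise.*

*The worst-case size of a smallest hypothesis is exponential in Case 1 and triple exponential in Case 2.*

In Case 1, the lower bounds hold already for ALC [Baader et al., 2016; Koopmann, 2021]. The upper bounds follow by adapting Koopmann's procedure (Appendix A.1). The rest of this section treats the other two cases.

### Lists and tests

Most of our reductions use the following setup. Given ≤m r.C with r abducible, we take new abducible concept names L₁,…,L_m. A KB 𝒦₀ makes them pairwise disjoint and contains

⊤ ⊑ ≤m r.C,  ⊤ ⊑ C ⊓ ∃r.L₁ ⊓ … ⊓ ∃r.L_m.

For m = 1 we simply take L₁ = ⊤. Every element d then has exactly one r-successor in each L_j. We call the one in L₁ next(d), and write ○D for ∀r.(L₁ → D). Where a flat ABox has to assert ¬A for an abducible A, we tacitly add an abducible name that 𝒦₀ makes equivalent to ¬A.

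Fix an individual a and a concept End. The *list* of a model ℐ is the sequence d₀ = a^ℐ, d_{i+1} = next(d_i), up to the first element d_ℓ in End, if there is one. The elements of a finite list are pairwise distinct.

As in [Baader et al., 2016], we use hidden concept names as second-order variables. A *test* is a set of CIs with its own *private* hidden concept names, one of which is its *trigger*. The CIs must hold whenever all private names are empty. The test *fires* in ℐ if its private names can be reinterpreted so that its CIs hold and a^ℐ is in the trigger. Given tests with triggers S₁,…,S_q, let 𝒦 consist of 𝒦₀, the CIs of the tests, and

¬Goal ⊑ S₁ ⊔ … ⊔ S_q,

where Goal is a new hidden name. The observation is Goal(a).

**Lemma 1.** *An ABox ℋ over Σ, flat or not, is a hypothesis iff 𝒦₀∪ℋ is consistent and no test fires in any of its models.*

*Proof.* A model of 𝒦₀∪ℋ becomes a model of 𝒦∪ℋ if Goal is made total and all private names empty. If a test fires, we can instead use the witnessing interpretation of its private names and remove a^ℐ from Goal. Conversely, some test fires in every model of 𝒦∪ℋ that violates Goal(a). ∎

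We always include the test **Inf**, given by S ⊑ ¬End ⊓ ○S with trigger S. It fires iff the list is infinite.

### One functional role

**Theorem 2.** *Flat abduction is 2ExpSpace-hard for ALC KBs extended by the single CI ⊤ ⊑ ≤1 r.⊤, with r abducible. Moreover, there are such problems of size polynomial in n that have flat hypotheses, but only ones with at least 2^(2^(2^n)−2) individuals.*

We write addresses as blocks of 2^n elements, as in [Ghilardi et al., 2006; Koopmann, 2021]. The additional ingredient is a non-functional role that forces a hidden name to spell the *same* 2^n-bit string in every block. A test can then guess an address once and recognise it anywhere on the list. Guessing once and comparing repeatedly is also the source of hardness for parameterized regular expressions [Barceló et al., 2013].

*Proof.* Fix a tiling system and put k = 2^(2^n). The abducibles are r, a role s, the tiles, and X₁,…,X_n, Bit, Carry and End. The X_j give each element a *position* below 2^n. Let First and Last be the conjunctions that describe positions 0 and 2^n−1, and put Edge = Last ⊓ Bit ⊓ Carry.

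The KB 𝒦₀ states that next increments positions modulo 2^n and that every element has exactly one tile. For all tiles θ and all j, it also contains

- First ⊑ Carry and ¬Last ⊑ (○Carry ↔ (Bit ⊓ Carry)),
- θ ⊓ ¬Last ⊑ ○θ,
- θ ⊓ Last ⊓ ¬Edge ⊑ ○⨆{θ′ | (θ,θ′) ∈ Hor},
- End ⊑ Edge ⊓ θ_f,
- ⊤ ⊑ ∀s.X_j ⊔ ∀s.¬X_j.

A *block* is a list segment from a First element to the next Last element. It has one tile, and its Bit values form an *address* below k, least significant bit first. The values of Bit ⊕ Carry form that address plus one, modulo k. Edge marks the ends of the blocks with address k−1.

Besides Inf, we use one test. It has a private name Z with the CI

⊤ ⊑ ∀s.Z ⊔ ∀s.¬Z,  (1)

and it looks for a prefix of the list that matches a regular expression over Boolean concepts. Put

- all(β) = (First ⊓ β) (¬Last ⊓ β)\* (Last ⊓ β),
- some(β) = (¬Last)\* [ (Last ⊓ β) + (¬Last ⊓ β) (¬Last)\* Last ].

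Read from the start of a block, these match that block iff β holds everywhere, respectively somewhere, in it. Our expression is the union of

- **E1:** ¬(First ⊓ θ₀) + (¬Last)\* Bit,
- **E2:** ⊤\* all(Z ↔ (Bit ⊕ Carry)) (¬Last)\* (Z ⊕ Bit),
- **E3:** ⊤\* all(θ ⊓ (Z ↔ Bit)) some(Z ⊕ Bit)\* all(θ′ ⊓ (Z ↔ Bit)), for all (θ,θ′) ∉ Ver.

Translate it into a polynomial-size nondeterministic automaton without ε-transitions. Each state q gets a private name Q_q, and the initial state provides the trigger. The CI for Q_q requires that, for some transition (q,β,q′), either β holds and q′ is final, or β ⊓ ¬End ⊓ ○Q_{q′} holds. On a finite list, the test fires iff some prefix matches for some Z satisfying (1).

Suppose ℋ is a hypothesis, and take a model of 𝒦₀∪ℋ. Its list is finite. Since E1 does not match, the list is a sequence of blocks, the first with address 0 and tile θ₀. By the last CIs of 𝒦₀, every Z that depends only on positions satisfies (1), so Z can spell any address. Since E2 does not match, consecutive addresses increase by one modulo k. Since E3 does not match, tiles that are k blocks apart satisfy Ver. The list is therefore a tiling of width k, written row by row.

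Conversely, write a tiling of width k as such a list on individuals a₀ = a, a₁,…,a_ℓ. Let ℋ assert the truth value of every abducible concept name at every a_i. Add r(a_i,a_{i+1}) for i < ℓ, the assertion r(a_ℓ,a₀), and

s(a_p,a_i) whenever p < 2^n and i ≡ p (mod 2^n).

Read as an interpretation, ℋ is a model of 𝒦₀. In every model of 𝒦₀∪ℋ, the list is the asserted one, and (1) forces Z to spell the same string in all blocks. None of E1–E3 then matches, so ℋ is a hypothesis. Hardness follows from T2.

For the size bound, use the system of T3. Let ℋ be a flat hypothesis, and let d₀,…,d_ℓ be the list in a model of 𝒦₀∪ℋ. Then ℓ ≥ 2^(k−2). Suppose that some edge (d_i,d_{i+1}) with i < ℓ interprets no r-assertion of ℋ. Redirect it to a new infinite r-chain that copies the concept names of next(d_i), next²(d_i),…, except that End is false throughout. This yields a model of 𝒦₀∪ℋ in which Inf fires, a contradiction. So ℋ has at least ℓ individuals. ∎

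The reduction uses no assertions in 𝒦 and also works under the unique name assumption. It therefore gives the same hardness result for instance query emptiness.

**Theorem 3.** *For 𝒩 = {≤1 r.⊤} with r abducible, flat ALCI(𝒩) abduction is in 2ExpSpace. If a flat hypothesis exists, there is one of triple exponential size.*

*Proof sketch.* Apart from the situation at the named individuals, the only real choice in a hypothesis concerns the functional r-paths that start from them. All other parts can be made as large as consistency permits. A countermodel then interacts with these paths only through a *profile* of exponential size. The behaviour of a path under all profiles can be stored in double exponential space and updated element by element. See Appendix A.2. ∎

### More counting

For Case 3, we read tilings as words. A *shift system* has an alphabet Γ, subsets Γ₀, Γ₁, Γ_f with Γ₀∩Γ₁ = ∅, and relations Hor and Ver on Γ. A *solution* is a word w₀…w_ℓ with a number k ≤ ℓ such that

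- w₀ ∈ Γ₀, w_k ∈ Γ₁, and w_i ∈ Γ_f iff i = ℓ;
- (w_i,w_{i+1}) ∈ Hor and (w_i,w_{i+k}) ∈ Ver whenever these positions exist.

Solvability is undecidable by T1. To see this, use letters (θ,e,ρ,z) with a tile θ, bits e and z, and ρ ∈ {0,1,2}. Horizontally, tiles must match unless the first letter has e = 1. The next value of ρ is e if ρ = 0, and 2 otherwise. Vertically, tiles must match and e is preserved. The set Γ₀ requires θ₀ and ρ = 0, the set Γ₁ requires ρ = 1, and Γ_f requires θ_f and e = z = 1. In a solution, e = 1 holds exactly at the positions congruent to k−1 modulo k. Solutions thus encode exactly the tilings with at least two rows.

Given a shift system, we make its letters and a name Act abducible, and put End = ⨆Γ_f. The KB 𝒦₀ makes the letters pairwise disjoint and contains

(Act ⊓ ⨆Γ₀)(a)  and  γ ⊑ ○⨆{δ | (γ,δ) ∈ Hor} for γ ∉ Γ_f.

It remains to connect position i with position i+k. A *link* is a binary relation M, defined in every model from the abducibles, together with CIs Link(X,Y) for use in tests. These may have auxiliary private names and must satisfy two conditions.

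- If Link(X,Y) holds, then Y contains all M-successors of elements of X.
- If X has at most one element, then Link(X,Y) can be satisfied with Y containing nothing else.

The test **Start** has trigger X and consists of Link(X,Y) and

X ⊑ P,  P ⊑ ¬(Y ⊓ ⨆Γ₁) ⊓ (End ⊔ ○P).

The test **Step** has trigger S and its own private names. It consists of Link(X,Y), Link(X′,Y′) and

- S ⊑ (Act ⊓ X ⊓ ○(Act → X′) ⊓ ⨆_γ (γ ⊓ P_γ)) ⊔ (¬End ⊓ ○S),
- P_γ ⊑ End ⊔ ○P_γ for γ ∈ Γ,
- P_γ ⊓ δ ⊓ Y ⊑ ¬End ⊓ ○¬Y′ for (γ,δ) ∈ Ver.  (2)

**Lemma 2.** *Consider a model of 𝒦₀.*

*(a) If none of Inf, Start and Step fires, and each list element has at most one M-successor on the list, then the shift system has a solution.*

*(b) Let (w,k) be a solution. Suppose the list spells w, its elements in Act are d₀,…,d_{ℓ−k}, and M(d_i,d_{i+k}) holds for all i ≤ ℓ−k. Then none of the three tests fires.*

*Proof.* (a) The list is finite. By 𝒦₀, it spells a word w that meets the conditions on Γ₀, Γ_f and Hor. As Start does not fire, M(d₀,d_k) holds for some k with w_k ∈ Γ₁. Also d₀ ∈ Act.

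Assume inductively that d_i ∈ Act and M(d_i,d_{i+k}), where i+k ≤ ℓ. Put S = {d₀,…,d_i}, X = {d_i}, X′ = {d_{i+1}} ∩ Act and P_{w_i} = {d_i,…,d_ℓ}. Let the other P_γ be empty, and let Y and Y′ consist of the M-successors of X and X′. Since Step does not fire, one of the CIs (2) fails. This can happen only at d_{i+k}. Hence (w_i,w_{i+k}) ∈ Ver, and either i+k = ℓ or d_{i+k+1} ∈ Y′. In the latter case, d_{i+1} ∈ Act and M(d_{i+1},d_{i+k+1}), so the induction continues.

(b) The claim is immediate for Inf and Start. If Step fires, some d_i satisfies the first disjunct for S, so i ≤ ℓ−k. Then d_{i+k} is in P_{w_i} and in Y. By (2), i+k < ℓ and d_{i+k+1} ∉ Y′. But then d_{i+1} is in Act, hence in X′, which forces d_{i+k+1} ∈ Y′. ∎

For a solution (w,k), let ℋ_w be the following flat ABox on a₀ = a, a₁,…,a_{ℓ+1}. It contains r(a_i,a_{i+1}), L₁(a_{i+1}) and w_i(a_i) for i ≤ ℓ, and also w_ℓ(a_{ℓ+1}). (Assertions of ⊤ are omitted.) It asserts Act at a₀,…,a_{ℓ−k} and ¬Act elsewhere.

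To obtain the *standard model* of ℋ_w, or of one of its extensions below, read the ABox as an interpretation. Add one element without a letter to each L_j, direct all missing L_j-successors to it, and make C total. The result satisfies 𝒦₀.

**Lemma 3.** *Flat ALC(𝒩) abduction is undecidable if 𝒩 contains ≤m r.C with m ≥ 2 and r abducible, or contains ≤1 r.⊤ and ≤1 s.⊤ for distinct abducible roles r and s.*

*Proof.* In the first case, let M(x,y) hold iff y = next(z) for the r-successor z of x in L₂. Let Link(X,Y) be X ⊑ ∀r.(L₂ → ○Y). In the second case, add ⊤ ⊑ ≤1 s.⊤ to 𝒦₀, let M be s, and let Link(X,Y) be X ⊑ ∀s.Y. Both relations are functional, so a hypothesis yields a solution by Lemmas 1 and 2(a).

Given a solution, extend ℋ_w for each i ≤ ℓ−k. In the first case, add r(a_i,z_i), L₂(z_i) and r(z_i,a_{i+k}) with z_i fresh. In the second, add s(a_i,a_{i+k}). The standard model shows consistency, and Lemma 2(b) applies to every model. ∎

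The second case of Lemma 3 is a two-role version of the result of Baader et al. [2016]. The remaining patterns provide no second function on the hypothesis and need a different idea.

**Lemma 4.** *Flat ALC(𝒩) abduction is undecidable if r is abducible and 𝒩 contains (i) ≤1 r.A for a concept name A, or (ii) ≤1 r.⊤ and some ≤m g.B with g hidden.*

*Proof sketch.* The hypothesis has to provide two r-chains. A countermodel may identify the start of the second chain with position 0 or position k of the first. Functionality then merges the chains element by element, so that corresponding letters can be compared. The first comparison forces the chains to spell the same word, and the second enforces Ver. See Appendix A.3. ∎

These lemmas cover Case 3. If some restriction on an abducible role has m ≥ 2 or a concept name as qualifier, Lemma 3 or Lemma 4(i) applies. Otherwise, 𝒩 contains ≤1 r.⊤ with r abducible and a restriction on a second role. Lemma 3 applies if that role is abducible, and Lemma 4(ii) if it is hidden. This establishes Theorem 1.

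## 4 Abduction with Complex Concepts

Complex concepts allow a hypothesis to bound the length of paths, and thereby to rule out cycles. Together with one functional role, this is enough to simulate a second one.

**Theorem 4.** *If some role in 𝒩 is abducible, then ALC(𝒩) abduction with fresh individuals and complex concepts is undecidable. This holds for every hypothesis language between ALC and ALCQI, and already for ALC KBs extended by the single CI ⊤ ⊑ ≤1 r.⊤ with r abducible.*

*Proof.* We use the construction of Lemma 2 with two new abducible roles s and s′, which occur in no number restriction. Define

M(x,y) iff s′(y,x) and s(x,next(y)).

Intuitively, x lies on a detour from y to next(y). With an auxiliary private name Z for each use, let Link(X,Y) consist of

X ⊑ ∀s.Z,  ∃s′.X ⊓ ○Z ⊑ Y.

This is a link: for the second condition, let Z consist of the s-successors of X. We add a fourth test **Loop** with trigger S:

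S ⊑ P ⊔ (¬End ⊓ ○S),  P ⊑ ∃s.Q,  Q ⊑ ∃s′.P ⊔ (¬End ⊓ ○Q).

Let ℋ be a hypothesis, and take a model of 𝒦₀∪ℋ. Suppose M(d_i,d_j) and M(d_i,d_{j′}) for list elements with j < j′. Then s(d_i,d_{j+1}) and s′(d_{j′},d_i) hold, so Loop fires with

S = {d₀,…,d_i},  P = {d_i},  Q = {d_{j+1},…,d_{j′}}.

This contradicts Lemma 1. Hence Lemma 2(a) applies and yields a solution.

Conversely, let (w,k) be a solution. Define ALC concepts over Σ by

U₀ = W₀ = ⊥,  U_{h+1} = ∀s.W_h,  W_{h+1} = ∀s′.U_h ⊓ (End ⊔ ○W_h).

By induction on h, the CIs of Loop make P disjoint from U_h and Q disjoint from W_h. Let ℋ extend ℋ_w by

- s′(a_{i+k},a_i) and s(a_i,a_{i+k+1}) for i ≤ ℓ−k, and
- U_{2ℓ+4}(a_i) for i ≤ ℓ.

In a model of 𝒦₀∪ℋ, Loop cannot fire, since it would place some list element in P. The other tests cannot fire by Lemma 2(b).

It remains to check that the new concept assertions hold in the standard model of the flat part of ℋ. There, U_h holds at a_i iff no sequence of h of the following moves starts at (a_i,P):

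- (a_i,P) → (a_{i+k+1},Q) for i ≤ ℓ−k,
- (a_{i+k},Q) → (a_i,P) for i ≤ ℓ−k,
- (a_j,Q) → (a_{j+1},Q) for j < ℓ.

Give (a_i,P) the weight 2(i+k)+1 and (a_j,Q) the weight 2j. Every move increases the weight, and there are 2ℓ+4 pairs. So every sequence has fewer than 2ℓ+4 moves, and ℋ is a hypothesis. ∎

By Theorem 3, complex concepts are essential for undecidability with one functional role. So are fresh individuals.

**Theorem 5.** *For ALC KBs extended by ⊤ ⊑ ≤1 r.⊤ with r abducible, and ALC observations, it is decidable whether there is an ALC hypothesis without fresh individuals.*

*Proof sketch.* Such a hypothesis describes the anonymous part of a model only up to bisimulation. We can therefore work with forest models and express the absence of a bisimilar countermodel in monadic second-order logic. See Appendix B. ∎

## 5 Outlook

Our classification concerns number restrictions on role names. For restrictions on inverse roles, the pattern {≤1 r.⊤, ≤1 r⁻.⊤} is not covered by our arguments, and we leave it open. Lemma 4 depends on identifying individuals, so it would also be interesting to see how the classification changes under the unique name assumption. Finally, we have not determined the complexity of the problem in Theorem 5, nor treated complex hypotheses when only hidden roles are counted.

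## References

- F. Baader, M. Bienvenu, C. Lutz, F. Wolter. Query and predicate emptiness in ontology-based data access. *JAIR* 56:1–59, 2016.
- P. Barceló, J. Reutter, L. Libkin. Parameterized regular expressions and their languages. *Theoretical Computer Science* 474, 2013.
- P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
- S. Ghilardi, C. Lutz, F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. *KR*, 2006.
- A. Haak, P. Koopmann, Y. Mahmood, A.-Y. Turhan. ABox abduction for inconsistent knowledge bases under repair semantics. arXiv:2605.01341, 2026.
- P. Koopmann. Signature-based abduction with fresh individuals and complex concepts for description logics. *IJCAI*, 2021. Extended version: arXiv:2105.00274.
- C. Lutz, F. Wolter. The data complexity of description logic ontologies. *LMCS* 13(4), 2017.
- M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. AMS* 141, 1969.
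- S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001.
- P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.

# Proof Details

For the upper bounds, fix ⟨𝒦,Φ,Σ⟩. Let Ind be the set of named individuals and 𝒯 the set of CIs in 𝒦. For α ∈ Φ, let 𝒦_α extend 𝒦 by (¬D)(a) if α = D(a). If α = s(a,b), extend it by Mark(b) and (∀s.¬Mark)(a), with Mark a new hidden name. Then 𝒦∪ℋ ⊭ Φ iff some 𝒦_α∪ℋ is consistent.

Let cl contain the subconcepts of all 𝒦_α and of 𝒩, and the concept names in Σ. The *type* of an element is the set of concepts in cl that it satisfies. Let T be the set of types that occur in models of 𝒯. Write t →_s t′ if some model of 𝒯 has an s-edge from an element of type t to one of type t′. Both T and these relations can be computed in exponential time.

We use repeatedly that, if a flat ℋ maps homomorphically into ℋ′ by a map fixing Ind, then 𝒦∪ℋ ⊨ Φ implies 𝒦∪ℋ′ ⊨ Φ.

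## A Flat ABox Hypotheses

### A.1 Upper bounds in Case 1 of Theorem 1

No abducible role is counted. So for s ∈ Σ, adding an s-edge between elements of types t →_s t′ changes no type. Let 𝒦′ be 𝒦 or some 𝒦_α, and let ℋ be flat over Σ. Then 𝒦′∪ℋ is consistent iff there is an assignment c of types to its individuals such that

- A ∈ c(x) for A(x) ∈ ℋ, and c(x) →_s c(y) for s(x,y) ∈ ℋ;
- some model of 𝒦′ realises c on Ind.

For the "if" direction, add to that model a disjoint model of 𝒯 for each fresh individual, and insert the edges of ℋ. The second condition is decidable in exponential time.

Each σ: Ind → T realised by a model of 𝒦 gives a candidate ℋ_σ. Introduce a fresh b_t with σ(b_t) = t for each t ∈ T. Assert all A(x) with A ∈ σ(x)∩Σ, and all s(x,y) with s ∈ Σ and σ(x) →_s σ(y). Each ℋ_σ is consistent with 𝒦 and has exponential size. Every flat hypothesis maps into some ℋ_σ, via the types in one of its models.

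Thus no hypothesis exists iff each of the exponentially many ℋ_σ admits an assignment c for some 𝒦_α. This can be checked in NExpTime. ∎

### A.2 Proof of Theorem 3

Call a type *functional* if it contains ≤1 r.⊤.

**Lemma 5.** *Let 𝒜 be a set of role assertions on a set V of individuals, let c: V → T, and let ≈ be an equivalence on V. Suppose that*

1. *x ≈ y implies c(x) = c(y);*
2. *s(x,y) ∈ 𝒜 implies c(x) →_s c(y);*
3. *if r(x,x′), r(y,y′) ∈ 𝒜, x ≈ y and c(x) is functional, then x′ ≈ y′.*

*Then 𝒯∪𝒜 has a model in which each x has type c(x).*

*Proof.* For each ≈-class, take a tree-shaped model of 𝒯 whose root has the type of the class. By unravelling, we may assume that each child is joined to its parent by a single role edge. Form the disjoint union and add the edges of 𝒜 between the roots. If a root of functional type receives an outgoing r-edge, delete its former r-successor together with its subtree.

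By induction on the concepts in cl, all types are preserved. By 2, new edges make no false existential restriction true. If t is functional, ∃r.D ∈ t and t →_r t′, then D ∈ t′, so deleted witnesses are replaced. By 3, roots of functional type have at most one r-successor, and the other roots keep at least two. ∎

**Frames.** A *frame* G consists of

- a finite set V ⊇ Ind of individuals with a map τ: V → T;
- an equivalence ∼ on V that preserves τ and whose non-singleton classes lie in Ind;
- a partial function f on the ∼-classes, where f([x]) = [y] requires that τ(x) is functional and τ(x) →_r τ(y).

We say that x *points to* y if f([x]) = [y]. A triple (t,s,t′) is *free* if s ∈ Σ, t →_s t′, and either s ≠ r or t is not functional. The ABox ℋ_G contains A(x) for A ∈ τ(x)∩Σ, s(x,y) whenever (τ(x),s,τ(y)) is free, and r(x,y) whenever x points to y.

A type assignment c *respects* a KB if D ∈ c(a) for its assertions D(a), and c(a) →_s c(b) for its assertions s(a,b). We require of every frame that τ respects 𝒦 and that all r-assertions of 𝒦 belong to ℋ_G. By Lemma 5 with τ and ∼, the KB 𝒦∪ℋ_G is then consistent.

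If a flat hypothesis ℋ exists, then some ℋ_G is one. Indeed, take a model of 𝒦∪ℋ. Let V consist of Ind and one name for each further element denoted by an individual of ℋ. Read off τ, ∼ (equality) and f from the model. Then ℋ maps homomorphically into ℋ_G, fixing Ind.

An *extension* of a frame adds fresh individuals, and pointers starting at these. A frame is *full* if, for every a ∈ Ind and every functional t with t →_r τ(a), some fresh individual of type t points to a. We call such individuals *witnesses*.

**Profiles.** A profile records how a countermodel changes types and which individuals it identifies. Formally, it consists of a relation Π ⊆ T×T and a symmetric, transitive relation E on T that satisfy the following conditions.

- **P1.** Every t ∈ T has some (t,u) ∈ Π, and (t,u) ∈ Π implies t∩Σ ⊆ u.
- **P2.** If (t,u), (t′,u′) ∈ Π and (t,s,t′) is free, then u →_s u′.
- **P3.** If (t′,u′) ∈ Π, t is functional and t →_r t′, then u →_r u′ for some (t,u) ∈ Π.
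- **P4.** For every closed →_r-walk t₀,…,t_{q−1},t₀ of functional types, with q ≥ 1, there is a closed →_r-walk u₀,…,u_{q−1},u₀ with all (t_i,u_i) ∈ Π.
- **P5.** If t E t′ and (t,u), (t′,u′) ∈ Π, then u = u′.
- **P6.** Let (t,u) ∈ Π with u functional, t →_r t₁ and t′ →_r t₂. If t E t′, or if t = t′ is not functional, then t₁ E t₂.

To check P4, fix t₀. Associate with each prefix t₀,…,t_i its last type and the set of pairs (u₀,u_i) that are joined by a →_r-walk related to that prefix by Π. These data can be updated step by step, and they determine whether closing the walk violates P4. So P4 is decidable in time 2^poly(|T|). If it fails, it fails on a walk of length at most |T|·2^(|T|²).

A *certificate* for a frame consists of some α ∈ Φ, a profile, and a map c: V → T such that

- **C1.** (τ(x),c(x)) ∈ Π for all x;
- **C2.** if x points to y, then c(x) →_r c(y), and if c(x) is also functional, then c is constant on [y];
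- **C3.** c respects 𝒦_α.

**Lemma 6.** *If a full frame G has a certificate, then 𝒦∪ℋ_{G′} ⊭ Φ for every extension G′ of G.*

*Proof.* We first extend c to G′, preserving C1 and C2. Use P1 for new individuals without a pointer, and P4 for cycles of new individuals. Treat the remaining ones backwards along the pointers. If the target is fresh, use P3. If it is named, copy the value of a witness with the same type and target.

Put x ≈ y iff either x ∼ y and c(x) = c(y), or τ(x) E τ(y). This is an equivalence because ∼ preserves τ. We apply Lemma 5 to the role assertions of 𝒦_α∪ℋ_{G′}. Condition 1 follows from P5, and Condition 2 from P2, C2 and C3.

For Condition 3, take r(x,x′) and r(y,y′) with x ≈ y and c(x) functional. Both assertions are in ℋ_{G′}. If τ(x) E τ(y), or if x ∼ y and τ(x) is not functional, then P6 gives τ(x′) E τ(y′). Otherwise, x ∼ y and both assertions stem from the same pointer. Then x′ ∼ y′, and c(x′) = c(y′) by C2.

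The resulting model satisfies the concept assertions by P1 and C3. It is thus a model of 𝒦_α∪ℋ_{G′}. ∎

**Lemma 7.** *Every frame G has an extension G⁺ with at most (|V|+1)·2^poly(|T|) individuals such that, if 𝒦∪ℋ_{G⁺} ⊭ Φ, then G has a certificate.*

*Proof.* Obtain G₀ from G by adding one individual of each type. Moreover, for each Π ⊆ T×T that violates P4, add a pointer cycle whose types form a shortest violating walk. Obtain G_{i+1} from G_i by adding, for each y in G_i and each functional t →_r τ(y), a new individual of type t that points to y. Let G⁺ = G_{2|T|²+1}. It has the stated size.

Let 𝒥 be a model of some 𝒦_α∪ℋ_{G⁺}, and let c(x) be the type of x^𝒥. Define

- Π_i = {(τ(x),c(x)) | x in G_i},
- t E_i t′ iff x^𝒥 = y^𝒥 for all x,y in G_i with τ(x) = t and τ(y) = t′.

Each E_i is symmetric, and it is transitive because all types occur in G₀. The Π_i increase and the E_i decrease. Hence (Π_i,E_i) = (Π_{i+1},E_{i+1}) for some i ≤ 2|T|². Call this pair (Π,E).

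Conditions P1, P2, P5 and C1–C3 hold by construction. P3 is witnessed by the individuals added in G_{i+1}. If Π violated P4, then G₀ would contain a cycle for a violating walk. But the values of c on this cycle form a walk as required by P4.

For P6, choose x in G_i with (τ(x),c(x)) = (t,u). Let y₁ and y₂ be any individuals of G_i with τ-values t₁ and t₂. If t = t′ is not functional, then r(x,y₁) and r(x,y₂) are in ℋ_{G⁺}. Now suppose t E t′. In G_{i+1}, the individuals y₁ and y₂ have r-predecessors with τ-values t and t′, by a new pointer or a free triple. As E = E_{i+1}, both predecessors denote x^𝒥. In either case, y₁^𝒥 and y₂^𝒥 are r-successors of x^𝒥, and they are equal because u is functional. Thus t₁ E t₂. ∎

**Spines.** A *spine* is a full frame that consists of a *core* and of *chains*. The core has at most |Ind|·(|T|+4) individuals, including Ind and the required witnesses. A chain is a pointer path x₀,…,x_q between fresh core individuals. Every non-core individual is an inner point of exactly one chain and has no other incoming pointer.

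We claim that *a flat hypothesis exists iff some spine has no certificate*. The "if" direction is Lemma 7.

For the converse, let ℋ_{G′} be a hypothesis. Make G′ full by adding at most |Ind|·|T| witnesses. Restrict it to these witnesses, Ind, and everything reachable from Ind by pointers. The result G is a full frame that G′ extends, so it has no certificate by Lemma 6.

To see that G is a spine, follow the pointers from each named individual in turn. Stop at a dead end, or on reaching a named or previously visited individual. Put into the core the first and last new individual of each walk and the individual it runs into, together with Ind and the witnesses. This proves the claim.

The *summary* of a chain, or of a prefix x₀,…,x_j of it, consists of τ(x_j) and a set of triples (Π,u,u′) with Π ⊆ T×T. Such a triple is included iff there is a walk u = u₀ →_r … →_r u_j = u′ with all (τ(x_i),u_i) ∈ Π. A summary takes 2^poly(|T|) bits and can be updated when an individual is appended. Whether a spine has a certificate depends only on its core, the end points of its chains, and their summaries.

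The algorithm guesses the core, and then guesses each chain one type at a time, storing only its summary. Finally, it enumerates all α, all profiles and all maps c on the core, and accepts if none extends to a certificate. This takes nondeterministic double exponential space, so the problem is in 2ExpSpace by Savitch's theorem.

If two prefixes that end at inner points of a chain have the same summary, the part between them can be removed. So if some spine has no certificate, then a triple exponentially large one has none. Lemma 7 turns it into a hypothesis of triple exponential size. ∎

### A.3 Proof of Lemma 4

In case (i), put C = B = A, g = r and m = 1. In case (ii), put C = ⊤. Let Fun = ≤1 r.C ⊓ ∀r.C, so that instances of Fun have at most one r-successor.

Fix a shift system. The abducibles are those declared by 𝒩, the letters γ ∈ Γ, and primed copies γ′ of the letters. All other names introduced below are hidden. Put End = ⨆Γ_f, and let End′ be its primed copy.

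The named individuals are o, a, b, a′, the *handles* p_a, p_b, p_{a′}, and h_a, h_b. We call the last five *auxiliary*. The role assertions of 𝒦 are

- r(p_x,x) for x ∈ {a,b,a′},
- g(h_x,p_x) and g(h_x,p_{a′}) for x ∈ {a,b},
- u_y(o,y) for every named y ≠ o, with a new role u_y.

We write @_y D for ∀u_y.D. Let Only_γ say that γ holds and no other primed or unprimed letter does. Let Succ_γ be ∀r.⊥ if γ ∈ Γ_f, and ∃r.⨆{δ | (γ,δ) ∈ Hor} otherwise. Let R_a be the identity on Γ, and let R_b = Ver. The CIs of 𝒦 are

- W ⊑ C ⊓ Fun ⊓ ∀r.W ⊓ ⨆_γ (Only_γ ⊓ Succ_γ), and its copy for W′ and the primed letters;
- O_y ⊑ ¬W ⊓ ¬W′ ⊓ ¬O_z for distinct auxiliary y and z;
- P ⊑ ¬End ⊓ ¬End′ ⊓ ∀r.P and Q ⊑ ∀r.Q;
- Z_x ⊑ (⨅_{(γ,δ)∈R_x} ¬(γ′ ⊓ δ)) ⊔ (¬End ⊓ Fun ⊓ ∀r.Z_x) for x ∈ {a,b};
- D_i ⊓ D_j ⊑ ⊥ for 1 ≤ i < j ≤ m.

Let Good be the conjunction of

- @_a(W ⊓ ⨆Γ₀), @_b ⨆Γ₁ and @_{a′}W′,
- @_y O_y for all auxiliary y, and @_y Fun for all handles y,
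- in case (i) only, @_{h_a}∀r.¬A and @_{h_b}∀r.¬A.

For x ∈ {a,b}, let Merge_x be the conjunction of

@_{h_x}(≤m g.B ⊓ ⨅_{2≤j≤m} ∃g.(B ⊓ D_j)),  @_{p_x}(B ⊓ D₁ ⊓ Fun),  @_{p_{a′}}(B ⊓ D₁),  @_{a′}Z_x.

Finally, 𝒦 asserts at o the concept

(Goal ⊓ Good) ⊔ @_a P ⊔ @_{a′}P ⊔ (@_a Q ⊓ @_b ¬Q) ⊔ Merge_a ⊔ Merge_b.  (3)

The observation is Goal(o).

**From solutions to hypotheses.** Given a solution (w,k), let ℋ consist of two r-chains. The first starts at a, spells w, and has b at position k. The second starts at a′ and spells the primed copy of w.

To obtain a model, read ℋ and the role assertions of 𝒦 as an interpretation. Let W and W′ be the two chains, O_y = {y} and Goal = {o}. In case (i), let A be the union of the chains. All other concept names are empty.

In any model of 𝒦∪ℋ, the asserted chains refute the second, third and fourth disjuncts of (3). Suppose Merge_x holds. Then h_x has m−1 distinct g-successors in B outside D₁, so p_x and p_{a′} coincide. By Fun, so do x and a′.

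Let j ∈ {0,k} be the position of x. Inductively, position i of the second chain coincides with position j+i of the first and belongs to Z_x. Since (w_i,w_{j+i}) ∈ R_x, this element satisfies ¬End ⊓ Fun ⊓ ∀r.Z_x. This continues the induction, and gives a contradiction when j+i = ℓ. So only the first disjunct of (3) can hold, and ℋ is a hypothesis.

**From hypotheses to solutions.** Let ℋ be a flat hypothesis and ℐ a model of 𝒦∪ℋ. We may assume that each u_y contains only its asserted edge. No model of 𝒦∪ℋ satisfies a disjunct of (3) other than the first, since Goal could otherwise be emptied. In particular, Good holds at o.

Thus there are unique maximal r-paths from a and from a′. Both are finite, since otherwise we could interpret P as the infinite one. Write them as d₀,…,d_ℓ and e₀,…,e_{ℓ′}. They spell a word w and the primed copy of a word v, each ending at its only letter from Γ_f. Their elements are pairwise distinct and different from the auxiliary individuals. Also b^ℐ = d_k for some k, since otherwise we could put Q = {d₀,…,d_ℓ}.

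Let x ∈ {a,b} and x^ℐ = d_j. We claim that (v_i,w_{j+i}) ∈ R_x for all i ≤ min(ℓ−j,ℓ′). Suppose this fails at i. Construct 𝒥 from ℐ as follows.

- Identify p_x with p_{a′}, and d_{j+q} with e_q for all q ≤ i. Interpret the individuals, the abducibles, the roles u_y and the qualifier B by their images.
- Add the merged handle to B, and let it be the only element of D₁. Let Z_x consist of the merged path elements.
- In case (ii), add m−1 new elements of B, one in each of D₂,…,D_m. Let g consist of its asserted edges and of edges from h_x to the new elements.
- Make all remaining hidden names empty.

Since ℋ is flat, 𝒥 ⊨ ℋ. The merged handle and the merged path elements with q < i each have exactly one r-successor, which lies in C. These path elements are not in End. The last merged element carries exactly the letters v_i′ and w_{j+i}. Hence all CIs hold.

Moreover, h_x has exactly m g-successors in B. In case (ii), this holds by construction, as h_a and h_b remain distinct. In case (i), its r-successors in ℐ lie outside A and hence outside both paths. So the merged handle is its only successor in A^𝒥. Thus 𝒥 is a model of 𝒦∪ℋ that satisfies Merge_x at o, a contradiction.

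For x = a, the claim gives v = w. For x = b, it then gives (w_i,w_{i+k}) ∈ Ver for all i ≤ ℓ−k. The other conditions on a solution follow from Good. ∎

## B Complex ABox Hypotheses

We prove Theorem 5. A *forest model* has as its domain a finitely branching forest whose roots are the named elements. Each role edge joins two roots or leads from a node to a child. By selective unravelling, every consistent 𝒦∪ℋ without fresh individuals has a forest model.

A *refutation* of a forest model ℐ of 𝒦 consists of some α ∈ Φ, a map λ: Δ^ℐ → 2^T, and a map c: Ind → T with c(a) ∈ λ(a^ℐ). For all d, all u ∈ λ(d) and all roles s ∈ Σ, we require the following.

- **R1.** The abducible concept names in u are exactly those true at d.
- **R2.** Every s-successor e of d has some u′ ∈ λ(e) with u →_s u′.
- **R3.** For each ∃s.D ∈ u, some s-successor e of d has some u′ ∈ λ(e) with u →_s u′ and D ∈ u′.
- **R4.** The map c respects 𝒦_α. If ℐ ⊨ s(a,b), then c(a) →_s c(b). If ℐ satisfies r(a,b) and r(a,b′), then c(b) = c(b′).

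We claim that *a hypothesis without fresh individuals exists iff some forest model of 𝒦 has no refutation*.

Let ℋ be such a hypothesis, and suppose that a forest model ℐ of 𝒦∪ℋ has a refutation. Build 𝒥 on the pairs (d,u) with u ∈ λ(d). Interpret concept names according to u, put a^𝒥 = (a^ℐ,c(a)), and add edges as follows.

- For s ∈ Σ∖{r}, join (d,u) to (e,u′) whenever (d,e) ∈ s^ℐ and u →_s u′.
- For r, choose just one such pair if d has an r-successor. If (d,u) = a^𝒥 and ℐ ⊨ r(a,b), choose b^𝒥. This is possible by R2 and R4.
- For hidden s, add the edges asserted in 𝒦. For each ∃s.D ∈ u, also add an edge from (d,u) into a disjoint model of 𝒯, ending at an element of some type u′ with u →_s u′ and D ∈ u′.

By induction on concepts, (d,u) has type u. For ∃r.D ∈ u, note that R3 provides a successor and that, by functionality, every u′ with u →_r u′ contains D. Hence 𝒥 ⊨ 𝒦_α. By R1 and R2, the projection (d,u) ↦ d is a Σ-bisimulation, so 𝒥 satisfies the concept assertions of ℋ. It satisfies the role assertions by R4. This contradicts 𝒦∪ℋ ⊨ Φ.

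Conversely, suppose there is no such hypothesis, and let ℐ be a forest model of 𝒦. Let Θ be the set of all ALC assertions over Σ and Ind that hold in ℐ. No finite subset of Θ entails Φ together with 𝒦. By compactness, some 𝒦_α∪Θ has a model 𝒥, which we may take to be ω-saturated.

Finitely branching and ω-saturated interpretations are modally saturated. Satisfying the same ALC concepts over Σ is therefore a Σ-bisimulation between ℐ and 𝒥 [Blackburn et al., 2001, Sections 2.5–2.6]. Let λ(d) consist of the types of the elements bisimilar to d, and let c(a) be the type of a^𝒥. Bisimilarity gives R1–R3, and R4 holds because 𝒥 ⊨ 𝒦_α∪Θ. So ℐ has a refutation, which proves the claim.

There are finitely many ways to choose the equalities and edges among the named individuals. For each choice, the existence of a forest model without a refutation is expressible in monadic second-order logic over the ordered ω-branching tree. Sets of nodes encode the domain, the concept names, the edges to children and λ, and finite branching is definable using the order on siblings. This logic is decidable [Rabin, 1969]. ∎
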